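# The Price of Online Geometry in Optimization with Memory and Competitive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In online optimization with structured memory, each hitting cost has a geometry and a minimizer, and both arrive online. We ask how well an algorithm can do on quadratic geometries that would admit competitive ratio $\rho$ if they were announced in advance. For every $\rho>1$, the best possible ratio grows at least exponentially with the dimension $d$. For one-step memory and large $\rho$ it is $\Theta(\rho)^d$. For $m$-strongly convex costs and the $p$-th derivative switching cost, the best dimension-free ratio is $\exp\Theta(\sqrt{\ln(1/m)})$. For large $\rho$ it is $\exp\sqrt{(2-1/p)(\ln\rho\pm O(1))\ln(1/m)}$, up to a factor polynomial in $\rho$. The same bounds hold in online control with input disturbances.

## 1 Introduction

This paper concerns Online Convex Optimization (OCO) with *structured memory*, introduced by Shi, Lin, Chung, Yue and Wierman [8]. In each round an agent pays a hitting cost $h_t(y_t-v_t)$ and a switching cost involving its last $p$ decisions. The model separates the *geometry* $h_t$ of the hitting cost from its *minimizer* $v_t$. In the application to control, the geometry encodes the state weights and the minimizer encodes the disturbances.

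Existing guarantees fall into two groups. In the first, the geometry arrives online, and the competitive ratio is bounded in terms of the extreme curvatures [3, 4, 6, 8]. For $m$-strongly convex costs with small $m$, the ratio is $\Theta(m^{-1/2})$ for the usual squared switching cost [3], and $O(4^p/m)$ when the $p$-th derivative is penalized [8]. In the second, the geometry is quadratic and known in advance, and one computes the best ratio for that particular geometry [2, 7]. This ratio can be far smaller. For example, when $p=1$, every non-increasing sequence of weight matrices admits ratio $2$, whatever $m$ is.

The natural improvement of [8] would combine the two: an algorithm that learns the geometry online and does well whenever the geometry permits. The lower bounds in [3, 8] do not rule this out. They use a single geometry, which stays hard even when it is announced.

**Main contributions.** We determine how far this improvement can go. First, for every $\rho>1$ we construct geometries in $\mathbb R^d$ that each admit ratio $\rho$, but on which no single algorithm beats $e^{\Omega(d)}$, even with a fixed window of perfect predictions. The same examples rule out bounds polylogarithmic in $1/m$. Second, we give a dimension-free algorithm that matches this lower bound. It replaces the polynomial dependence on $1/m$ by $\exp O(\sqrt{\ln(1/m)})$, with the optimal leading constant in the exponent as $\rho$ grows. Third, for $p=1$ we match the dependence on $d$. For the single integrator, it follows that the scalar weights of [8] can be learned online at a constant-factor loss, while matrix weights cannot.

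## 2 Background and model

Throughout, $C$ denotes a large enough constant that depends only on $p$ and may change between occurrences. The norm of a sequence is its $\ell_2$ norm over the rounds in question, and $\|x\|_Q^2=x^\top Qx$.

### 2.1 OCO with structured memory

A *trajectory* is a sequence $y_t\in\mathbb R^d$ with $y_t=0$ for $t\le0$. Let $\nabla y_t=y_t-y_{t-1}$ and $D=\nabla^p$. We use the $p$-th derivative switching cost of [8, Section 3.1] and quadratic hitting costs, and drop the common factor $\frac12$. An instance consists of a *geometry* $Q=(Q_1,\dots,Q_T)$ with $Q_t\succ0$, and minimizers $v_1,\dots,v_T$. For an interval $I$ of rounds, put
$$J_I(y)=\sum_{t\in I}\|y_t-v_t\|_{Q_t}^2+\|Dy_t\|^2,\qquad E_I(y)=\sum_{t\in I}\|y_t\|_{Q_t}^2+\|Dy_t\|^2 .$$
The cost of $y$ is $J_{(0,T]}(y)$, and its minimum is $\mathrm{OPT}$. An algorithm is $F$-competitive on a class of instances if its cost is at most $F\cdot\mathrm{OPT}$ on each of them.

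Before choosing $y_t$, the agent sees $Q_t$ and an estimation set $\Omega_t\ni v_t$. We take $\Omega_t=\{v_t\}$ except in Section 3.2. An algorithm with *lookahead* $\omega$ also sees the next $\omega$ hitting costs. Lookahead is known to reduce dynamic regret exponentially, at a rate governed by the extreme curvatures [10].

### 2.2 The ratio of a geometry

Let $\rho(Q)$ be the best competitive ratio, over all sequences of minimizers, of a deterministic algorithm that is given all of $Q$ at the start. This is the quantity studied by Goel and Hassibi [2]. For algorithms that learn $Q$ online, we define two optimal ratios:

- $\mathrm{CR}_d(\rho)$ is the best ratio over all instances in $\mathbb R^d$ with $\rho(Q)\le\rho$.
- $\mathrm{CR}(\rho,m)$, for $0<m\le1$, is the best ratio over all instances, in all dimensions, with $\rho(Q)\le\rho$ and $Q_t\succeq mI$.

## 3 Bounds for online geometry

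### 3.1 Case 1: exact prediction of $v_t$

Our main result shows that geometries which are easy one at a time can be very hard as a family.

**Theorem 1 (Main result).** *Let $p\ge1$.*

*(a) For every $\rho>1$ there is $c=c(\rho,p)>0$ such that*
$$\mathrm{CR}_d(\rho)\ge c\,e^{cd},\qquad \mathrm{CR}(\rho,m)\ge c\,e^{c\sqrt{\ln(1/m)}}.$$

*(b) For $\rho\ge C$,*
$$\mathrm{CR}_d(\rho)\ge(\rho/C)^d,\qquad \mathrm{CR}(\rho,m)\ge\rho^{-C}\exp\sqrt{\left(2-\tfrac1p\right)\ln\tfrac{\rho}{C}\,\ln\tfrac1m}.$$

*The bounds also hold for randomized algorithms with lookahead $\omega$, with $m$ replaced by $\min\{1,m(\omega+1)^{2p}\}$ on the right. The hard instances satisfy $Q_t\preceq lI$, where $l$ depends only on $\rho$ and $p$ in (a), and only on $p$ in (b).*

The proof is in Appendix B. The construction has $d$ stages of rapidly decreasing length. Coordinate $i$ is held near zero until stage $i$. It is cheap to move during that stage, and expensive to move afterwards because little time remains. Each stage ends with a rank-one cost that amplifies the earlier errors and adds coordinate $i$ with a sign $\sigma_i$. An agent who knows $\sigma_i$ uses stage $i$ to cancel the error. An online agent learns $\sigma_i$ too late, so its errors compound.

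To match the lower bound we use the following procedure. Let $z^s$ minimize $J_{(0,s]}$; it is known after round $s$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

> **Algorithm 1: Restart and Blend**
>
> Set $s_0=0$. For $j=0,1,\dots$, after round $s_j$:
>
> 1. Choose a block length $\tau_j\ge p$ and set $s_{j+1}=s_j+\tau_j$.
> 2. Start a copy of a subroutine with $z^{s_j}$ as its history, and simulate it until round $s_{j+2}$. Call its trajectory $y^j$.
> 3. In rounds $t\in(s_j,s_{j+1}]$, play $y_t=(1-\chi_t)y_t^{j-1}+\chi_ty_t^j$, where $\chi_t=\varphi\big(\frac{t-s_j}{\tau_j-p+1}\big)$. If $j=0$, play $y^0_t$.

Averaging staggered restarts goes back to Averaging Fixed Horizon Control [5]. Here we restart from the offline optimum of the past, and we apply the procedure recursively.

**Theorem 2.** *For all $p\ge1$ and $\rho\ge1$, a recursive use of Algorithm 1 gives*
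$$\mathrm{CR}(\rho,m)\le C\rho\,\exp\sqrt{\left(2-\tfrac1p\right)\ln(C\rho)\,\ln\tfrac1m}.$$

**Theorem 3.** *For $p=1$ and all $\rho\ge1$, we have $\mathrm{CR}_d(\rho)\le(C\rho)^d$.*

The proofs are in Appendices C and D. To see where the square root comes from, note that each level of recursion multiplies the ratio by $O(\rho)$. Shrinking the time scale by a factor $n$ adds $O(n^{2p-1})$. So $K$ levels cost about $\rho^K$ and span a range of time scales of about $\rho^{K^2/(4p-2)}$. Strong convexity limits the range that must be covered to $m^{-1/(2p)}$.

Both algorithms take $\rho$ as a parameter. A version of the first that does not know $\rho$ has ratio $(C\rho(Q))^{O(1+\sqrt{\ln(1/m)})}$ on every geometry with $Q_t\succeq mI$.

### 3.2 Case 2: inexact prediction of $v_t$

Suppose $Q_t\preceq lI$, and let $\hat y$ be the output of any algorithm for Case 1. The point $y_t=\hat y_t-D\hat y_t$ depends only on $\hat y_{t-p},\dots,\hat y_{t-1}$, so it can be played without knowing $v_t$. This is how Optimistic ROBD [8] acts when $\Omega_t=\mathbb R^d$. We have
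$$\|y_t-v_t\|_{Q_t}^2\le2\|\hat y_t-v_t\|_{Q_t}^2+2l\|D\hat y_t\|^2,\qquad \|Dy\|\le(2^p-1)\|D\hat y\|.$$
Hence the cost grows by a factor of at most $2l+4^p$. Applying this to our algorithms, and to the algorithms that know $Q$, gives the following.

**Corollary 1.** *For arbitrary estimation sets and $Q_t\preceq lI$, Theorems 2 and 3 hold with an extra factor $2l+4^p$. Theorem 1(b) still holds if $\rho(Q)$ is defined with $\Omega_t=\mathbb R^d$, even when the online algorithm is given $v_t$.*

## 4 Application to competitive online control

Consider a chain of $p$ integrators with position $x_t\in\mathbb R^d$, starting at rest, with input disturbances $w_t$:
$$Dx_t=u_t+w_t,\qquad \text{cost}=\sum_{t=1}^T\|x_t\|_{Q_t}^2+\|u_t\|^2 .$$
As in the reduction of [8], set $y=D^{-1}u$ and $v=-D^{-1}w$. Then $x=y-v$, and the cost is $J_{(0,T]}(y)$. Both substitutions are causal and causally invertible, so the two problems are equivalent. Observing $w_t$ before choosing $u_t$ is Case 1, and not observing it is Case 2. All results of Section 3 therefore hold for this system.

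The squared regulators of [8] have $Q_t=q_tI$. The coordinates then decouple, and we can apply Theorem 3 with $d=1$ to each of them.

**Corollary 2.** *Let $p=1$ and $\rho\ge C$, and consider weights with $\rho(Q)\le\rho$ that are revealed online. For weights $Q_t=q_tI$, there is a policy with ratio $C\rho$ if $w_t$ is observed, and one with ratio $C(1+\max_tq_t)\rho$ if it is not. For matrix weights, every policy has ratio at least $(\rho/C)^d$, even if $w_t$ is observed and $Q_t\preceq CI$.*

For scalar weights, this replaces the dependence on $\min_tq_t$ in [8] by the difficulty of the weight sequence itself. For matrix weights, no dimension-free bound of that kind exists.

## 5 Concluding remarks

On geometries that admit a constant ratio, the polynomial dependence on $1/m$ in [8] can be reduced to $\exp\Theta(\sqrt{\ln(1/m)})$ and no further. We have not proved an upper bound in terms of $d$ for $p\ge2$. Our upper bounds also rely on quadratic hitting costs and on the derivative form of the memory. General convex geometries and general memory matrices remain open.

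## A Preliminaries

If a sequence $x$ vanishes before a window of at most $n$ rounds, then on that window
$$\|x\|\le n^k\|\nabla^kx\|\qquad(k\ge0).\tag{1}$$
For $k=1$ this is Cauchy–Schwarz, and the rest follows by iteration.

**Definition.** The *extension constant* $\gamma(Q)$ is the least $\gamma\ge0$ with the following property. For every $s$ and every trajectory $\delta$, some trajectory $\bar\delta$ agrees with $\delta$ up to round $s$ and satisfies $E_{(s,T]}(\bar\delta)\le\gamma E_{(0,s]}(\delta)$.

A *restarted problem* asks to minimize $J_{(s,s']}$ with a prescribed history up to round $s$. Continue that history at zero switching cost and subtract the result. This gives an ordinary instance with geometry $Q_{s+1},\dots,Q_{s'}$. Its extension constant is at most $\gamma(Q)$, since its trajectories can be padded with zeros on the left.

Write $O_s=J_{(0,s]}(z^s)$, with $O_s=0$ for $s\le0$ and $O_s=\mathrm{OPT}$ for $s\ge T$. Intervals are always truncated at $T$.

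**Lemma 1.** *For $0\le s<s'\le T$,*
$$O_{s'}-O_s=E_{(0,s]}(z^{s'}-z^s)+J_{(s,s']}(z^{s'}).\tag{2}$$
*The restarted problem on $(s,s']$ with history $z^s$ has optimum at most $(1+\gamma(Q))(O_{s'}-O_s)$.*

*Proof.* Expanding the quadratic $J_{(0,s]}$ about its minimizer gives (2). Let $\bar\delta$ extend $\delta=z^{s'}-z^s$ beyond round $s$. Then $z^{s'}-\bar\delta$ has history $z^s$, and its cost on $(s,s']$ is at most
$$\Big(\sqrt{J_{(s,s']}(z^{s'})}+\sqrt{\gamma(Q)E_{(0,s]}(\delta)}\Big)^2\le(1+\gamma(Q))(O_{s'}-O_s).\qquad\square$$

**Lemma 2.** $\gamma(Q)\le\rho(Q)\le1+\gamma(Q)$.

The upper bound is a finite-horizon form of the factorization argument in [2, 7]. It uses Arveson's distance formula [1]: the operator-norm distance from a $T\times T$ block matrix to the block lower triangular matrices is the maximum, over $s$, of the norm of its corner with rows $\le s$ and columns $>s$.

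*Proof.* Given $\delta$ and $s$, let $\pi$ agree with $\delta$ up to $s$ and satisfy $D\pi_t=0$ afterwards. Take $v_t=0$ for $t\le s$ and $v_t=\pi_t$ for $t>s$. Then $\mathrm{OPT}\le E_{(0,s]}(\delta)$. An algorithm with a finite ratio plays $0$ up to round $s$, because all minimizers might be zero. If $y$ is its trajectory, then $\pi-y$ extends $\delta$, and $E_{(s,T]}(\pi-y)$ equals the cost of $y$. Hence $\gamma(Q)\le\rho(Q)$.

For the upper bound, view $Q$ as a block diagonal matrix and let $B=Q^{1/2}D^{-1}$. Choose lower triangular $S,\Gamma$ with $S^\top S=I+B^\top B$ and $\Gamma\Gamma^\top=I+BB^\top$. Put $u=Dy$, $\eta=\Gamma^{-1}Q^{1/2}v$ and $M=S^{-\top}B^\top\Gamma$. Completing the square gives
$$J_{(0,T]}(y)=\|Su-M\eta\|^2+\|\eta\|^2,\qquad\mathrm{OPT}=\|\eta\|^2 .$$
If $\eta$ vanishes up to round $s$, so do $v$ and $z^s$. Lemma 1 then gives a $u$ that vanishes up to $s$ and has $\|Su-M\eta\|^2\le\gamma(Q)\|\eta\|^2$. So each corner of $M$ has squared norm at most $\gamma(Q)$. By Arveson's formula, some block lower triangular $X$ has $\|X-M\|^2\le\gamma(Q)$. The causal rule $u=S^{-1}X\eta$ is $(1+\gamma(Q))$-competitive. $\square$

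For $p=1$ and $Q_1\succeq Q_2\succeq\cdots$, the reflection $\bar\delta_{s+k}=\delta_{s-k}$ shows $\gamma(Q)\le1$. This gives the ratio $2$ mentioned in the introduction.

## B Proof of Theorem 1

We first find unstable linear systems that are cheap to correct with foresight. We then embed them in a geometry.

For a real power series $g(\zeta)=\sum_{k\ge1}g_k\zeta^k$ and $x\in\mathbb R^d$, define
$$(Gx)_j=\sum_{i\le j}g_{j+1-i}x_i,\qquad P_j(x)=\sum_{i\le j}x_i^2+\sum_{k<j}(Gx)_k^2\qquad(1\le j\le d).$$
Call $g$ *$\beta$-extendable* if, for all $j\le d$, any $x_1,\dots,x_j$ can be completed to an $x\in\mathbb R^d$ with $\|x\|^2+\|Gx\|^2\le\beta P_j(x)$.

**Lemma 3.**

*(i) For $a\ge1$, the series with $g_k=a^k$ is $10a^2$-extendable.*

*(ii) For $0<\theta\le1$, the series $g=\tan(-\theta\log(1-\zeta))$ is $\cosh^2(\pi\theta)$-extendable. Moreover, $g_kr^k$ tends to a nonzero limit, where $r=1-e^{-\pi/(2\theta)}<1$.*

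*Proof.* We use a coprime factorization [9]. Suppose $g=N/M$ and $XM+YN=1$, where the four functions have real coefficients, are bounded and analytic in the unit disc, and $M(0)\ne0$. Let $x(\zeta)=\sum_{i\le j}x_i\zeta^i$, and let $\tilde x$ be $gx$ truncated after degree $j$. Then $\|x\|^2+\|\tilde x\|^2=P_j(x)$.

The function $f=Xx+Y\tilde x$ equals $x/M$ modulo $\zeta^{j+1}$. So $Mf$ agrees with $x$ through degree $j$, and $g\cdot Mf=Nf$. Take the coefficients of $Mf$ of degrees $1,\dots,d$ as the completion. By Parseval's identity, $g$ is $\beta$-extendable with
$$\beta=\sup(|M|^2+|N|^2)\cdot\sup(|X|^2+|Y|^2).$$

For (i), take $M=1-a\zeta$, $N=a\zeta$ and $X=Y=1$.

For (ii), let $\Theta=-\theta\log(1-\zeta)$, and take $M=X=\cos\Theta$ and $N=Y=\sin\Theta$. In the disc, $|\operatorname{Im}\Theta|\le\pi\theta/2$, so
$$|\cos\Theta|^2+|\sin\Theta|^2=\cosh(2\operatorname{Im}\Theta)\le\cosh(\pi\theta).$$
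Also $\operatorname{Re}\Theta>-\ln2>-\pi/2$. The poles of $g$ in the disc are therefore $1-e^{-(k+1/2)\pi/\theta}$ for $k\ge0$, and they are simple. The unique one nearest the origin is $r$, which gives the asymptotics. $\square$

**Lemma 4.** *Let $g$ be $\beta$-extendable with $|g_k|\le a^k$, where $a\ge1$. Let $0<\epsilon\le\frac12$, and suppose*
$$\mathcal L:=\ln\frac1{m(\omega+1)^{2p}}\ \ge\ \frac{2p}{2p-1}\,d^2\ln a+Cd\ln\frac a\epsilon.\tag{3}$$
*Then there are $2^d$ instances in $\mathbb R^d$ with $mI\preceq Q_t\preceq C\epsilon^{-2}I$ and $\rho(Q)\le(1+C\epsilon)\beta$, such that every randomized algorithm with lookahead $\omega$ has ratio at least $g_d^2/(Cd)$ on one of them.*

*Proof.* **The instances.** Set $L_{d+1}=\omega+1$ and
$$L_i=\Big\lceil(a/\epsilon)^2\,a^{2(d+1-i)/(2p-1)}\Big\rceil L_{i+1}\qquad(i=d,\dots,1).$$
Let $t_0=0$, $t_i=L_1+\dots+L_i$ and $T=t_d$. Since $L_i\ge4L_{i+1}$, we have $T-t_i+\omega+1\le2L_{i+1}$ for $0\le i\le d$. Also
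$$\ln T\le\ln(2\omega+2)+d\ln(2a^2/\epsilon^2)+\tfrac{d(d+1)}{2p-1}\ln a,$$
so (3) implies $m\le\epsilon^2T^{-2p}$.

With $b_r=\binom{r+p-1}{p-1}$, every trajectory satisfies $y_T=\sum_tb_{T-t}Dy_t$. Define $\kappa_i>0$ by $\kappa_i^2=\sum_{0\le r<T-t_{i-1}}b_r^2$, which is within a factor $C$ of $L_i^{2p-1}$. Among scalar sequences that vanish up to $t_{i-1}$ and end at $\kappa_ix$, the least switching cost is exactly $x^2$.

Let $\mathbf e_i$ be the standard basis. For $\sigma\in\{\pm1\}^d$, define
$$n_j=\sum_{i\le j}\frac{\sigma_ig_{j+1-i}}{\kappa_i}\mathbf e_i,\qquad Q_t=mI+\epsilon^{-2}\!\!\sum_{i:\,t\le t_{i-1}}\!\!\mathbf e_i\mathbf e_i^\top+\sum_{j:\,t=t_j}n_jn_j^\top .$$
The minimizers are $v_t=0$ for $t<t_1$ and $v_t=-\sigma_1\kappa_1\mathbf e_1$ for $t\ge t_1$. For $i\le j$ we have
$$|g_{j+1-i}|\sqrt{L_{j+1}/L_i}\le\epsilon^{j+1-i}.\tag{4}$$
In particular $\|n_j\|\le C$, so $Q_t\preceq C\epsilon^{-2}I$.

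**Comparison with $G$.** For a trajectory $y$, put
$$x_i(y)=\frac{\sigma_iy_T^{(i)}}{\kappa_i},\qquad\xi_j(y)=\langle n_j,y_{t_j}\rangle,\qquad U_i(y)^2=\|Dy^{(i)}\|^2+\epsilon^{-2}\sum_{t\le t_{i-1}}|y_t^{(i)}|^2 .$$
We claim that
$$|x_i|\le(1+C\epsilon)U_i,\qquad\|\xi-Gx\|\le C\epsilon\|U\|,\qquad m\|y\|^2\le\epsilon^2\|U\|^2.\tag{5}$$
The third bound follows from (1). Let $\tilde y$ be $y^{(i)}$ with its entries up to $t_{i-1}$ set to zero. Then $\|D\tilde y\|\le(1+2^p\epsilon)U_i$, which gives the first bound. By (1), $\|\nabla\tilde y\|\le CL_i^{p-1}U_i$. So for $j\ge i$,
$$|y_T^{(i)}-y_{t_j}^{(i)}|/\kappa_i\le C\sqrt{L_{j+1}/L_i}\;U_i .$$
With (4), this gives $|\xi_j-(Gx)_j|\le C\sum_{i\le j}\epsilon^{j+1-i}U_i$. Young's convolution inequality now gives the second bound.

**Each geometry is easy.** Let $t_{j-1}\le s<t_j$ and $E_{(0,s]}(\delta)=1$. We build an extension of $\delta$.

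For $i\le j$, let $y^{(i)}$ equal $\delta^{(i)}$ up to $s$ and continue at zero switching cost. Then $\sum_{i\le j}U_i^2+\sum_{k<j}\xi_k^2\le1$. Applying (5) to these coordinates alone, the numbers $x_i=x_i(y)$ satisfy $P_j(x)\le1+C\epsilon$. Complete them so that
$$\sum_{i>j}x_i^2+\sum_{k\ge j}(Gx)_k^2\le(\beta-1)(1+C\epsilon).$$
For $i>j$, let $y^{(i)}$ be the sequence of least switching cost that vanishes up to $t_{i-1}$ and has $x_i(y)=x_i$. Then $U_i=|x_i|$, so $\|U\|^2\le C\beta$. By (5),
$$E_{(s,T]}(y)\le\sum_{i>j}x_i^2+\sum_{k\ge j}\xi_k^2+m\|y\|^2\le\beta-1+C\epsilon\beta .$$

Finally, let $y'$ consist of the coordinates $i>j$ of $\delta$ up to round $s$, with zeros elsewhere. These entries carry weight $\epsilon^{-2}$, so $\|y'\|\le\epsilon$ and $E_{(s,T]}(y')\le4^p\epsilon^2$. The trajectory $y+y'$ extends $\delta$. Hence $\gamma(Q)\le\beta-1+C\epsilon\beta$, and Lemma 2 gives the bound on $\rho(Q)$.

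**The family is hard.** The trajectory $y_t=\varphi(t/L_1)v_T$ equals $v_t$ from round $t_1$ on. Before that round, its only nonzero coordinate has weight $m$. Therefore
$$\mathrm{OPT}\le C\kappa_1^2L_1^{1-2p}+mL_1\kappa_1^2\le C.$$

Now draw $\sigma$ uniformly. Let $y$ be the algorithm's trajectory and $A$ its expected cost, which we may assume is finite. No data before round $t_i$ depend on $\sigma_i$, so $Dy_t$ is independent of $\sigma_i$ for $t<t_i-\omega$. Those rounds contribute nothing to the expectation of $x_i=\sigma_i\kappa_i^{-1}\sum_tb_{T-t}Dy_t^{(i)}$. The other rounds are among the last $2L_{i+1}$, so
$$|\mathbb Ex_i|\le C\Big(\frac{L_{i+1}}{L_i}\Big)^{p-1/2}\big(\mathbb E\|Dy^{(i)}\|^2\big)^{1/2}\le Ca^{-(d+1-i)}\big(\mathbb E\|Dy^{(i)}\|^2\big)^{1/2}.$$
It follows that $|\mathbb E(Gx)_d|\le C\sqrt{dA}$. The last hitting cost is at least the square of $\langle n_d,y_T-v_T\rangle=g_d+(Gx)_d$. Thus $|g_d|\le\sqrt A+C\sqrt{dA}$, and $A\ge g_d^2/(Cd)$. $\square$

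*Proof of Theorem 1.* Every ratio is at least $1$, which covers the cases below where $d$ is too small or $\mathcal L\le0$.

(a) Choose $\theta$ and $\epsilon$ with $(1+C\epsilon)\cosh^2(\pi\theta)\le\rho$. Take $g$ from Lemma 3(ii), and choose $a$ with $|g_k|\le a^k$ for all $k$. Then $g_d^2/d$ grows exponentially. Condition (3) holds for any given $d$ once $m$ is small enough. For a given $m$, it holds for all $d\le c\sqrt{\mathcal L}$.

(b) Take $g_k=a^k$ and $\epsilon=\frac12$, with $a^2=\rho/C\ge4$ chosen so that $\rho(Q)\le\rho$. The ratio is at least $a^{2d}/(Cd)\ge(a^2/2)^d/C$, which proves the first bound.

Let $X=\sqrt{(2-1/p)\mathcal L/\ln a^2}$. Condition (3) holds for $d=\lfloor X-C\rfloor$ whenever this is positive. So the logarithm of the ratio is at least $X\ln(a^2/2)-C\ln\rho$. The second bound follows because $\ln^2(a^2/2)\ge\ln(a^2)\ln(a^2/4)$. $\square$

## C Proof of Theorem 2

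We need three lemmas. The first handles short horizons.

**Lemma 5.** *The rule $y_t=z^t_t$ is $Cn^{2p}$-competitive on instances with at most $n$ rounds.*

*Proof.* By (2), $\|y_t-v_t\|_{Q_t}^2+\|(Dz^t)_t\|^2\le O_t-O_{t-1}$. By (1) and (2), $\|y_{t-k}-z^t_{t-k}\|^2\le n^{2p}(O_t-O_{t-k})$ for $1\le k\le p$. The vector $Dy_t-(Dz^t)_t$ is a fixed linear combination of these $p$ differences. Summing over $t$ proves the claim. $\square$

The second lemma bounds the loss in one level of recursion.

**Lemma 6.** *Let $\gamma\ge\max\{1,\gamma(Q)\}$. Suppose each copy in Algorithm 1 is $F$-competitive for its restarted problem, where $F\ge1$. Suppose also that for all $j\ge1$ we have $\tau_{j-1}\le4\tau_j$ and*
$$\|\nabla^{p-k}\delta_{s_{j-1}}\|^2\le R\,\tau_j^{2k-1}E_{(0,s_{j-1}]}(\delta)\quad\text{for all trajectories }\delta\text{ and }1\le k\le p.\tag{6}$$
*Then Algorithm 1 is $C_1(\gamma F+R)$-competitive, where $C_1\ge1$ depends only on $p$.*

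*Proof.* Let $c_j=J_{(s_j,s_{j+2}]}(y^j)$. By Lemma 1, $c_j\le2\gamma F(O_{s_{j+2}}-O_{s_j})$, so $\sum_jc_j\le4\gamma F\cdot\mathrm{OPT}$. The first block costs at most $c_0$. For $j\ge1$, put
$$\delta=y^j-y^{j-1},\qquad\Delta_j=O_{s_j}-O_{s_{j-1}},\qquad N_j=(R+1)\Delta_j+c_{j-1}+c_j .$$
By (2), both $E_{(0,s_{j-1}]}(\delta)$ and $J_{(s_{j-1},s_j]}(y^j)$ are at most $\Delta_j$. So $\sum\|D\delta_t\|^2\le2N_j$ over $(s_{j-1},s_{j+1}]$, an interval of at most $5\tau_j$ rounds. Start from (6) and sum differences along this interval. By induction on $k$,
$$\|\nabla^{p-k}\delta_t\|^2\le C\tau_j^{2k-1}N_j\qquad(s_{j-1}\le t\le s_{j+1},\ 1\le k\le p).$$

The identity $y_t=y_t^{j-1}+\chi_t\delta_t$ holds on block $j$. It also holds in the $p$ rounds before it, where $\chi_t=0$ and the previous blend is complete. The discrete Leibniz rule therefore gives, on block $j$,
$$Dy_t=(1-\chi_t)Dy_t^{j-1}+\chi_tDy_t^j+r_t,\qquad r_t=\sum_{k=1}^p\binom pk(\nabla^k\chi_t)(\nabla^{p-k}\delta_{t-k}).$$
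Since $\tau_j-p+1\ge\tau_j/p$, we have $|\nabla^k\chi_t|\le C\tau_j^{-k}$, and hence $\|r_t\|^2\le CN_j/\tau_j$. By convexity, block $j$ costs at most $2(c_{j-1}+c_j)+2\sum_t\|r_t\|^2\le CN_j$. Summing over $j$ finishes the proof. $\square$

The third lemma verifies condition (6).

**Lemma 7.** *Let $n\ge p$ be an integer. Suppose that $T\le n$, or that $Q_t\succeq n^{-2p}I$ for all $t$. Then $\|\nabla^{p-k}\delta_s\|^2\le Cn^{2k-1}E_{(0,s]}(\delta)$ for all $\delta$, $s\le T$ and $1\le k\le p$.*

*Proof.* Work on the window $(s-n,s]$. Let $\pi$ be the polynomial of degree less than $p$ that agrees with $\delta$ in the last $p$ rounds:
$$\pi_{s-r}=\sum_{i<p}(-1)^i\binom ri\nabla^i\delta_s .$$
By (1) with time reversed, $\|\delta-\pi\|\le n^p\|D\delta\|$.

Consider the Gram matrix of the $p$ functions $r\mapsto n^{-i-1/2}\binom ri$ on $\{0,\dots,n-1\}$. It is positive definite for $n\ge p$, and it converges to the Gram matrix of the functions $x^i/i!$ on $[0,1]$. Its least eigenvalue is therefore at least $1/C$. Hence, for $i<p$,
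$$n^{2i+1}\|\nabla^i\delta_s\|^2\le C\|\pi\|^2\le Cn^{2p}\big(n^{-2p}\|\delta\|^2+\|D\delta\|^2\big).$$
The term in parentheses is at most $2E_{(0,s]}(\delta)$ under either hypothesis, using (1) for the first. Take $i=p-k$. $\square$

*Proof of Theorem 2.* By Lemma 2, the instance and all its restarted problems have extension constant at most $\rho$. Set
$$\lambda=2C_1\rho,\qquad\ell_k=\big\lceil p\,\lambda^{k(k-1)/(4p-2)}\big\rceil\quad(k\ge1).$$
Let $\mathcal A_0$ be the rule of Lemma 5. Let $\mathcal A_k$ be Algorithm 1 with constant block length $\ell_k$ and subroutine $\mathcal A_{k-1}$. Let $F_k$ be the ratio of $\mathcal A_k$ on instances with $\gamma(Q)\le\rho$ and at most $2\ell_{k+1}$ rounds. Since $\ell_1=p$, we have $F_0\le C$.

Lemma 7 with $n=2\ell_{k+1}$ gives (6) with $R=C(\ell_{k+1}/\ell_k)^{2p-1}\le C\lambda^k$. By Lemma 6,
$$F_k\le C_1\rho F_{k-1}+C\lambda^k=\tfrac\lambda2F_{k-1}+C\lambda^k,$$
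and so $F_k\le C\lambda^k$ for all $k$.

Now take $K=\max\big\{1,\big\lceil\sqrt{(2-1/p)\ln(1/m)/\ln\lambda}\,\big\rceil\big\}$, so that $\ell_{K+1}^{2p}\ge1/m$. At level $K$, the second hypothesis of Lemma 7 holds for every horizon. Thus $\mathcal A_K$ is $C\lambda^K$-competitive for all $T$, which is the stated bound. $\square$

If $\rho$ is unknown, take $\lambda=2$ instead. The recursion becomes $F_k\le C_1\rho(Q)F_{k-1}+C2^k$, which gives the ratio $(C\rho(Q))^K$ quoted in Section 3.1.

## D Proof of Theorem 3

Here $p=1$. We arrange the recursion so that each level removes one dimension. Fix $d$ and $\rho$, and let $H=C_2d^2\rho$ for a large absolute constant $C_2$. For an instance in any dimension, define
$$\Lambda_s=\max\{\|\delta_s\|^2:E_{(0,s]}(\delta)\le1\}.$$
This is known after round $s$. We have $\Lambda_0=0$, and $\Lambda_{s+n}\le\Lambda_s+n$ by Cauchy–Schwarz. The next lemma shows that the maximizing direction can be frozen for a while at little cost.

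**Lemma 8.** *Suppose $\gamma(Q)\le8\rho$ and $s\ge1$. Let $\mathbf e$ be the unit vector along a maximizing $\delta_s$, and let $I=(s',s'']\subseteq(s,s+\Lambda_s/H]$. For any minimizers and any trajectory $x$, there is a trajectory $\hat x$ that agrees with $x$ up to $s'$, keeps $\langle\hat x_t,\mathbf e\rangle$ constant on $[s',s'']$, and satisfies $J_I(\hat x)\le(1+1/d)^2J_I(x)$.*

*Proof.* Put $n=\Lambda_s/H$ and $\epsilon^2=8\rho/H\le\frac14$. Rescaling and extending the maximizer gives a trajectory $\phi$ with $\phi_s=\mathbf e$ and $E_{(s,T]}(\phi)\le8\rho/\Lambda_s=\epsilon^2/n$. Hence $\|\phi_t-\mathbf e\|\le\epsilon$ on $[s,s'']$.

Let $\psi_t=\phi_t/\langle\phi_t,\mathbf e\rangle$. On the ball of radius $\frac12$ about $\mathbf e$, this normalization is $C$-Lipschitz and multiplies vectors by at most $2$. So $\|\psi_t-\mathbf e\|\le C\epsilon$ and $E_I(\psi)\le C\epsilon^2/n$.

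On $[s',s'']$, set $c_t=\langle x_t-x_{s'},\mathbf e\rangle$ and $\hat x_t=x_t-c_t\psi_t$. Then $\langle\hat x_t,\mathbf e\rangle$ is constant, $c_t^2\le nJ_I(x)$, and
$$\nabla\hat x_t=\big(\nabla x_t-(\nabla c_t)\mathbf e\big)-r_t,\qquad r_t=(\nabla c_t)(\psi_t-\mathbf e)+c_{t-1}\nabla\psi_t .$$
The first term is an orthogonal projection of $\nabla x_t$. The bounds above give
$$\sum_{t\in I}\|c_t\psi_t\|_{Q_t}^2+\|r_t\|^2\le C\epsilon^2J_I(x).$$
Thus $\sqrt{J_I(\hat x)}\le(1+C\epsilon)\sqrt{J_I(x)}$, and $C\epsilon\le1/d$ if $C_2$ is large enough. $\square$

*Proof of Theorem 3.* Let $\gamma_k=\rho(1+1/d)^{2(d-k)}\le8\rho$ for $0\le k\le d$. By induction on $k$, we construct an $F_k$-competitive algorithm for $k$-dimensional instances with $\gamma(Q)\le\gamma_k$. We start from $F_0=1$.

For $k\ge1$, run Algorithm 1 with
$$\theta_0=0,\qquad\theta_j=\max\Big\{\frac{\Lambda_{s_j}}{5H},\frac{\theta_{j-1}}2\Big\},\qquad\tau_j=\max\{1,\lfloor\theta_j\rfloor\}.$$
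Since $\theta_j\le2\tau_j$, we have $\theta_{j-1}\le4\tau_j$ and $\theta_{j+1}\le\theta_j+\tau_j\le3\tau_j$. It follows that $\tau_{j-1}\le4\tau_j$, $\tau_{j+1}\le3\tau_j$ and $\Lambda_{s_{j-1}}\le20H\tau_j$. So (6) holds with $R=20H$.

It remains to specify copy $j$. If $\theta_j<1$, its window has at most four rounds, and we use Lemma 5.

Otherwise, let $i\le j$ be the last index with $\theta_i=\Lambda_{s_i}/(5H)$. For $i\le r\le j$ we have $\theta_r=2^{i-r}\theta_i\ge1$, so $\tau_r\le\theta_r$. Therefore
$$s_{j+2}-s_i\le2\theta_i+3\theta_j\le\Lambda_{s_i}/H,$$
and Lemma 8 with $s=s_i$ applies throughout the window of copy $j$.

Confine this copy to the hyperplane through its starting point that is orthogonal to $\mathbf e$. This gives a $(k-1)$-dimensional instance that is revealed online. Its hitting costs carry additional nonnegative constants, which cannot increase a competitive ratio. By Lemma 8, confinement multiplies the optimum by at most $4$.

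To extend a trajectory of the confined instance, first extend it in $\mathbb R^k$ and then apply Lemma 8 with zero minimizers. This shows that the confined instance has extension constant at most $(1+1/d)^2\gamma_k=\gamma_{k-1}$. The algorithm for dimension $k-1$ therefore makes copy $j$ $4F_{k-1}$-competitive.

Lemma 6 now gives $F_k\le C\rho F_{k-1}+Cd^2\rho$. Hence $F_d\le(1+d^3)(C\rho)^d$, and the factor $1+d^3$ is absorbed by enlarging $C$. By Lemma 2, every instance with $\rho(Q)\le\rho$ has $\gamma(Q)\le\gamma_d$, which completes the proof. $\square$
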